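\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\Ba}{\mathbb B}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Ex}{\mathbb E}
\newcommand{\V}{\mathcal V}
\newcommand{\J}{\mathcal J}
\newcommand{\Cat}{\mathsf C}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Slower Pursuers Against a Faster Swarm: Sharp Speed Thresholds for Multiplayer Reach-Avoid Differential Games in 3D Space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article studies a reach-avoid game in which $n$ pursuers guard a point in 3D space against $m$ evaders that are $\alpha>1$ times faster. The pursuers start closer to the target in travel time, have no fixed roles, and may each remove one evader within a capture radius $r$. Define thresholds by $\alpha_1=3$ and $\alpha_{k+1}^2=\alpha_k^2+4+4/(\alpha_k^2-1)$. Suppose that $\alpha$ is not a threshold and that $k$ thresholds lie below it. For $n$ at least a constant times $r^{-4}$, the Value is shown to be $\min\{m,\,n/\log^k(1/r)\}$ up to constant factors. Thus a large swarm costs a bounded number of pursuers per evader when $\alpha<3$, and each threshold adds one logarithmic factor. The result comes from a one-on-one game against an evader that cannot see the pursuer, whose Value has order $\log^{-k}(1/r)$. In that game, point capture can be forced with positive probability if $\alpha<3$, and cannot if $\alpha>3$.
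\end{abstract}

\section{Introduction}
In a multiplayer reach-avoid differential game (MRADG), one team tries to arrive at a target and another tries to intercept it on the way \cite{isaacs}. The defending side wants to know how many pursuers it needs and how far from the target they can stop the attack.

The standard method solves small subgames and combines them by a matching \cite{chen,garcia,yan}. For simple motion it rests on the evader's dominance region, which is well understood when no pursuer is slower than the evader \cite{ivanov}. Agasti, Reddy and Bhikkaji \cite{agasti} treat a point target in 3D space by a linear program and admit evaders that outrun some pursuers. They observe that their one-on-one solution breaks down for such a pair, even when the pursuer is first to the target. Their program therefore charges the pair a fixed penalty. This leaves open what a slower pursuer actually contributes.

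There is reason to expect that it contributes very little. With point capture, a faster evader escapes any finite number of pursuers \cite{chernousko}, and even countably many \cite{abrahamsen}. With a capture radius $r$, one can encircle the evader \cite{fang} or build a screen. A stationary screen needs order $r^{-2}$ pursuers per evader, because the evaders may all cross it at one place. We show that in large games the true cost is bounded or polylogarithmic in $1/r$, and we find its exponent.

\subsubsection*{Contributions}
Put $F(\rho)=\infty$ for $0\le\rho\le1$, and
\begin{equation}\label{eq:F}
F(\rho)=\Big(\rho^2+4+\frac{4}{\rho^2-1}\Big)^{1/2},\qquad \rho>1.
\end{equation}
This function has minimum $F(\sqrt3)=3$ and increases on $[\sqrt3,\infty)$. Define
\begin{equation}\label{eq:thr}
\alpha_0=1,\qquad \alpha_1=3,\qquad \alpha_{k+1}=F(\alpha_k)\quad(k\ge1).
\end{equation}
Let the speed ratio satisfy $\alpha_k<\alpha<\alpha_{k+1}$, and write $L=\log(1/r)$. Under Assumption \ref{as} below, the main results are the following.
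\begin{enumerate}
\item Against one blind evader, the Value of a single randomizing pursuer has order $L^{-k}$ (Theorem \ref{th:1v1}). For $r=0$ it is positive if $\alpha<3$ and zero if $\alpha>3$.
\item With perfect information and $m\ge r^{-4}$, order $mL^k$ pursuers are necessary and sufficient to keep all $m$ evaders out of a fixed small ball around the target (Theorem \ref{th:kind}). The pursuers' strategy is deterministic.
\item For $n\ge Cr^{-4}$, the Value of the MRADG has order $\min\{m,nL^{-k}\}$ (Theorem \ref{th:degree}). The upper bound holds for every $m$ and $n$.
\end{enumerate}

\subsubsection*{Novelty and Differences with Existing Literature}
\begin{enumerate}
\item Every pursuer--evader pair considered here receives the penalty in \cite{agasti}, so the assignment program gives no information. Our upper bound covers all pursuer strategies, including those that cooperate and change roles.
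\item Blind, randomly maneuvering targets are classical in missile guidance \cite{lipman}, and the trade between speed and numbers has been studied for perimeter defense \cite{adler}. We know of no earlier occurrence of the thresholds \eqref{eq:thr} or of the powers of the logarithm.
\item Several ideas are borrowed. Lipschitz functions are nearly affine at most places and scales \cite{dorronsoro}, and prediction at a random time and scale exploits a similar fact \cite{drucker}. Passing to intervals of larger slope is in the spirit of \cite{preiss}. Paths nested at separated scales occur in \cite{chernousko,abrahamsen}, and heavy-tailed evasion gains a logarithm in the hunter and rabbit game \cite{babichenko}. Replacing a random strategy by a deterministic splitting of many tokens is in the spirit of \cite{spencer}. The proofs below use none of these results as a black box.
\end{enumerate}

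\subsubsection*{Organization}
Section \ref{sec:pre} defines the game and proves two preliminary lemmas. Section \ref{sec:1v1} treats the \texttt{1v1} game and Section \ref{sec:multi} the multiplayer game. Section \ref{sec:num} evaluates the thresholds, and Section \ref{sec:con} concludes.

\section{Preliminaries and Problem Formulation}\label{sec:pre}
The target is the origin of $\R^3$. The evaders follow paths $E_1,\dots,E_m$ and the pursuers follow paths $P_1,\dots,P_n$. The closed ball with center $x$ and radius $a$ is $\Ba(x,a)$.

\begin{assumption}\label{as}
(i) Pursuer paths are $1$-Lipschitz and evader paths are $\alpha$-Lipschitz, with $\alpha>1$.
(ii) A pursuer may choose to capture an evader at distance at most $r$. Both then leave the game.
(iii) Initially $\|P_j\|\le1$ and $R_1\le\|E_i\|\le R_2$, where $R_1>\alpha$.
\end{assumption}

By (iii), each pursuer can reach the target before each evader. Unless $r=0$ is specified, $0<r\le1/3$, so that $L=\log(1/r)>1$. Positive constants $c,C$ never depend on $r$, $m$ or $n$. In Theorems \ref{th:1v1}--\ref{th:degree} they depend only on $\alpha,k,R_1,R_2$.

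\subsubsection*{Game of Kind and Game of Degree}
Let $t_i\le\infty$ be the capture time of $E_i$. In the Game of Kind, the pursuers must keep every evader out of a ball about the origin. In the Game of Degree, they maximize the sum of closest approaches
\[
\J=\sum_{i=1}^m\ \inf_{0\le t\le t_i}\|E_i(t)\|.
\]
A pursuer strategy is nonanticipative: motions and captures up to time $t$ depend only on the evader paths up to time $t$. By the Value we mean the payoff that the pursuers can guarantee,
\[
\V=\sup_{\text{strategies}}\ \inf_{\text{evader paths}}\J.
\]
The evaders know the strategy, so they know where all pursuers are.

For $m=n=1$ we also consider a \emph{blind} evader. The pursuer's strategy may then depend measurably on a random seed, and the evader's path may not. The Value is $\V^{\rm b}=\sup\inf\Ex\J$.

\subsubsection*{Problem formulation and solution approach}
We seek the order of $\V$ as $r\to0$. We first solve the blind game, and then let a large team imitate the law of one random pursuer.

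The thresholds come from cones. An evader with constant velocity $w$, $\|w\|>1$, can be met exactly from those relative positions that make an angle at most $\arcsin(1/\|w\|)$ with $w$. A change of velocity is cheap for the pursuer if the old and new cones overlap. The next lemma says when they do.

\begin{lemma}\label{lem:cone}
Let $e$ be a unit vector, $\rho\ge0$ and $v=\rho e$.

(i) Let $\beta<F(\rho)$. There are $\mu\in(0,1)$ and a finite set $\mathcal Y\ni(v,1)$ of pairs $(y,\lambda)$, with $\|y-v\|\le1-\mu$ and $\lambda>0$, having this property. Every $z$ with $\|z\|\le\beta$ and $z\cdot e\ge\rho-\mu$ satisfies $\|\lambda y-z\|\le1-\mu$ for some $(y,\lambda)\in\mathcal Y$.

(ii) Let $w^\pm=v\pm u$, where $u\perp v$ and $\|w^\pm\|>F(\rho)$. There are a closed cone $\Gamma\subset\{\xi:\xi\cdot e\ge0\}$ and $c_0\in(0,1)$ such that, for all $t\ge0$,
\begin{align}
\|\xi-tw^\pm\|-t&\ge c_0(\|\xi\|+t)&&(\xi\in\Gamma),\label{eq:in}\\
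\|\xi-tv\|-t&\ge c_0(\|\xi\|+t)&&(\xi\notin\Gamma).\label{eq:out}
\end{align}
\end{lemma}
\begin{proof}
For $\rho>1$, the function
\[
\arccos(\rho/x)-\arcsin(1/\rho)-\arcsin(1/x),\qquad x\ge\rho,
\]
is strictly increasing. It vanishes at $x=F(\rho)$, by the cosine addition formula and the identity $(F(\rho)^2-1)(\rho^2-1)=(\rho^2+1)^2$.

(i) Let $\|z\|\le\beta$ and $z\cdot e\ge\rho$. We claim that $\|y-v\|<1$ and $\|\lambda y-z\|<1$ for some $y$ and $\lambda>0$. If $\rho<1$, take $y=z/\lambda$ with $\lambda$ large. If $\rho\ge1$, the angle between $z$ and $e$ is at most $\arccos(\rho/\|z\|)$, which is less than $\arcsin(1/\rho)+\arcsin(1/\|z\|)$. So the cones generated by the open unit balls about $v$ and $z$ intersect, and the claim follows. Compactness gives a finite family and a margin $\mu$.

(ii) Here the angle between $v$ and $w^\pm$ exceeds $\arcsin(1/\rho)+\arcsin(1/\|w^\pm\|)$. Let $\Gamma$ be the circular cone about $e$ whose half-angle is slightly larger than $\arcsin(1/\rho)$. It contains $\Ba(v,1)$ in its interior and misses $\Ba(w^\pm,1)$. Both inequalities follow by homogeneity and compactness.
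\end{proof}

For an evader path $E$ and an interval $I$, write $w(I)=(E(\sup I)-E(\inf I))/|I|$ for the mean velocity. A \emph{cell} is a dyadic subinterval of $[0,1]$. The right neighbor of a cell $Q$, of the same length, is $Q^+$.

\begin{lemma}\label{lem:square}
$\sum_Q|Q|\,\|w(Q)-w(Q^+)\|^2\le49\alpha^2$, where the sum is over cells with $Q^+\subset[0,1]$.
\end{lemma}
\begin{proof}
Let $\Delta_Q$ be the distance between $w(Q)$ and the mean velocity on the parent of $Q$. Orthogonality of martingale differences gives $\sum|Q|\Delta_Q^2\le\alpha^2$. The distance $\|w(Q)-w(Q^+)\|$ is at most the sum of $\Delta$ over the two chains of cells that lead from $Q$ and $Q^+$ up to their least common ancestor, that ancestor excluded. For fixed $i\ge0$, the $i$th ancestor in either chain determines $Q$, since it shares with $Q$ the point where $Q$ meets $Q^+$. Minkowski's inequality bounds the square root of the sum by $2\alpha\sum_{i\ge0}2^{-i/2}<7\alpha$.
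\end{proof}

\section{1 versus 1 Differential Game}\label{sec:1v1}
\subsection{The Pursuer's Strategy}
\begin{definition}
A \emph{sortie of radius $A$} is a randomized strategy on $[0,1]$ in which the offset $P(0)-E(0)$ is uniform in $\Ba(0,A)$. The later motion may depend on this offset and on an independent seed. It \emph{succeeds} if $\|P(t)-E(t)\|\le r$ for some $t$.

For $j\ge1$, property $\Cat(\rho,j)$ says that there are $A,c>0$ such that, for each $r\in(0,1/3]$, some sortie of radius $A$ succeeds with probability at least $cL^{-j}$ against every path with $\|w([0,1])\|\ge\rho$. Property $\Cat(\rho,0)$ says the same with $r=0$ and probability at least $c$. Property $\Cat(\rho,-1)$ means $\rho>\alpha$.
\end{definition}

The property is vacuously true for $\rho>\alpha$, and it persists when $\rho$ or $j$ increases. For $j=0$ we read $L^{-j}$ as $1$. Our aim is $\Cat(0,k)$, which we reach by lowering $\rho$ gradually. The first tool restarts a sortie on a shorter interval.

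\begin{lemma}[Strike]\label{lem:strike}
Assume $\Cat(\rho',j)$ with $j\ge0$, and fix $\rho''>\rho'$ and $\theta\in(0,1)$. Call $I\subset[0,1]$ a \emph{quarry} if $\|w(I)\|\ge\rho''$.

(i) A pursuer at a point $p$ at time $t_1$, given a scale $s\le1/\theta$, has a randomized strategy that succeeds with probability at least $cL^{-j}$ whenever some quarry $I\subset[t_1,t_1+s]$ satisfies $|I|\ge\theta s$ and
\begin{equation}\label{eq:reach}
\|p-E(\tau)\|\le\tau-t_1-\theta s\qquad(\tau\in I).
\end{equation}

(ii) For any fixed $A'\ge\alpha+1$, some sortie of radius $A'$ succeeds with probability at least $cL^{-j}$ whenever there is a quarry with $|I|\ge\theta$.
\end{lemma}
\begin{proof}
Let $A$ be the radius in $\Cat(\rho',j)$. Divide $[t_1,t_1+s]$ into $q$ pieces of length $h$. Take the constant $q$ so large that $h\le1$, $(A+3)h\le\theta s$ and $2\alpha h\le(\rho''-\rho')\theta s$. The pieces inside $I$ cover it up to length $2h$, so one of them, $Q$, has $\|w(Q)\|\ge\rho'$.

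The pursuer picks a piece at random and runs to a uniform point $X$ of $\Ba(p,s)$. By \eqref{eq:reach}, the ball $\Ba(E(\inf Q),Ah)$ lies in $\Ba(p,s)$, and all its points can be reached by time $\inf Q$. With probability $q^{-1}(A/q)^3$, the chosen piece is $Q$ and $X$ lies in this ball. Conditionally $X$ is uniform there, and the pursuer runs the given sortie scaled by $h$. This proves (i). For (ii), take $t_1=0$ and $s=1$, and let $X$ be the starting point.
\end{proof}

The second tool keeps the pursuer in front of a nearly straight path. Given $v$, $y$ with $\|y-v\|\le1-\mu$, and $t_0>0$, put $W(\tau)=E(\tau)-v\tau$. To \emph{track} means to follow
\[
P(\tau)=Y(\tau)+v\tau+y(t_0-\tau),\qquad
\dot Y=\Pi\Big(\frac{2(W-Y)}{t_0-\tau}\Big),
\]
where $\Pi$ is the projection onto $\Ba(0,\mu)$. The speed of $P$ is at most $1$.

\begin{lemma}[Tracking]\label{lem:track}
Let $\kappa\le\mu/6$ and $0\le t_1\le t_0$. Suppose that
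\begin{align}
\|P(0)-E(0)-yt_0\|&\le\kappa t_0,\label{eq:init}\\
\|W(\tau)-W(t_1)\|&\le\kappa(t_0-\tau)\quad(0\le\tau\le t_1).\label{eq:flat}
\end{align}
Then $\|P(t_1)-E(t_1)-y(t_0-t_1)\|\le2\kappa(t_0-t_1)$.
\end{lemma}
\begin{proof}
Solve the equation without $\Pi$, and put $s=t_0-\tau$. Then $Y(\tau)-W(t_1)$ equals
\[
\frac{s^2}{t_0^2}\big(Y(0)-W(t_1)\big)+s^2\!\int_s^{t_0}\!\frac{2(W(t_0-\sigma)-W(t_1))}{\sigma^3}\,d\sigma.
\]
For $\tau\le t_1$ its norm is at most $2\kappa s^2/t_0+2\kappa s^2(1/s-1/t_0)=2\kappa s$. Hence $\|\dot Y\|\le6\kappa\le\mu$, and $\Pi$ is inactive. Now set $\tau=t_1$, using continuity if $t_1=t_0$.
\end{proof}

The next lemma is the main step. The pursuer guesses a meeting time and tracks until the evader speeds up. If the speed-up is moderate, the pursuer can wait for a sign of it and still respond. If it is violent, the pursuer must guess its time scale in advance, at the cost of a factor $L$.

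\begin{lemma}\label{lem:step}
Let $j\ge0$ and $\rho\ge0$. Suppose that $\Cat(\rho',j)$ holds for all $\rho'>\rho$, and that $\Cat(\beta_0,j-1)$ holds for some $\beta_0<F(\rho)$. Then $\Cat(\max\{\rho-\eps,0\},j)$ holds for some $\eps>0$.
\end{lemma}
\begin{proof}
We may assume $\rho\le\alpha$. Fix $\beta\in(\beta_0,F(\rho))$, and take $\mu$ and $\mathcal Y$ from Lemma \ref{lem:cone}(i), rotated as needed. Let $\Lambda$ bound all the numbers $\lambda$ and $1/\lambda$, and put $\kappa=\mu/(16\Lambda)$. In this proof, $C$ and a large constant $B$ depend only on $\alpha,\rho,\beta$. We take $\delta>0$ small in terms of these, and set
\[
\eps=\delta^3,\qquad \theta=\eps^4,\qquad g=\eps/(4\alpha+2).
\]
The constants $c$, $c_1$, $N_1$ and $N$ may also depend on $\delta$, and $c$ on the assumed sorties. If $j=0$, then $r=0$ and $\beta>\alpha$.

A \emph{strike} refers to Lemma \ref{lem:strike} at level $j$, with $(\rho',\rho'')=(\rho+\eps/4,\rho+\eps/2)$. For $j\ge1$, a \emph{strong strike} refers to that lemma at level $j-1$, with $(\rho',\rho'')=(\beta_0,\beta)$.

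Let $\|w([0,1])\|\ge\rho-\eps$. The pursuer draws a unit vector $e$ from a fine finite net. With probability at least $c$ we have $w([0,1])\cdot e\ge\rho-2\eps$. Condition on such an $e$, and put $v=\rho e$.

\emph{Step 1: the sortie.}
A cell $Q$ is \emph{fast} if $\|w(Q)\|>\rho+\eps$. It is \emph{steady} if it is not fast and $w(Q)\cdot e\ge\rho-4\eps$. Expanding the square shows that steady cells satisfy $\|w(Q)-v\|\le C\sqrt\eps$. Given $t_0$, an \emph{alarm} is a cell that is not steady and satisfies
\begin{equation}\label{eq:alarm}
\eps^3\le\frac{|Q|}{t_0-\sup Q}\le\eps^{3/2}.
\end{equation}
Alarms are ordered by right endpoint, and then by length. The pursuer recognizes each one when it ends.

The sortie has radius $2\alpha+3$. It draws $t_0\in[0,2]$, a pair in $\mathcal Y$ and one of the following modes, all uniformly.
\begin{itemize}
\item[(M0)] Use the strike of Lemma \ref{lem:strike}(ii).
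\item[(M1)] Track until $t_0$.
\item[(M2)] Draw $\nu\in\{1,\dots,N\}$. Track until the end $t_1$ of the $\nu$th alarm, and strike with scale $2\Lambda(t_0-t_1)$.
\item[(M3)] (Only if $j\ge1$.) Draw one of the $O(L)$ powers of two $d\in[r/(\alpha+1),1]$. Track until $t_0-d$, and make a strong strike with scale $2\Lambda d$.
\end{itemize}
If an instruction cannot be carried out, the pursuer stops. For $t_0\ge g/2$, condition \eqref{eq:init} has probability at least $c$. We assume it whenever we discuss tracking.

\emph{Step 2: candidate times.}
The function $E(t)\cdot e-(\rho-3\eps)t$ is $(2\alpha+1)$-Lipschitz and gains at least $\eps$ over $[0,1]$. So it equals its running maximum on a set of measure at least $2g$. Let $G$ be the part of this set in $[g,1]$, so that $|G|\ge g$. For $t\in G$ and $0<s\le t$, the vector $z(s)=w([t-s,t])$ satisfies
\begin{equation}\label{eq:record}
z(s)\cdot e\ge\rho-3\eps.
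\end{equation}
Let $s_*=s_*(t)$ be the largest $s$ with $\|z(s)\|\ge\rho+\delta$, or $0$ if there is none.

If $s_*\ge g/(4B)$ for some $t\in G$, then $[t-s_*,t]$ is a quarry for (M0), and we are done. So assume $s_*<g/(4B)$ on $G$. This keeps all the values of $t_0$ used below in $[g/2,2]$, and all launch times nonnegative.

For $s>s_*$, \eqref{eq:record} gives $\|z(s)-v\|^2\le2\rho\delta+\delta^2+6\rho\eps$. Thus
\begin{equation}\label{eq:straight}
\|W(\tau)-W(t)\|\le C\sqrt\delta\,(t-\tau)\qquad(0\le\tau\le t-s_*).
\end{equation}
Let $G_1$ be the set of $t\in G$ with $s_*\le r/(\alpha+1)$. For such $t$, take $t_0=t$, $y=v$ and $t_1=t-s_*$. Then \eqref{eq:straight} implies \eqref{eq:flat}, and Lemma \ref{lem:track} gives $\|P(t_1)-E(t_1)\|\le(\alpha+1)s_*\le r$. So (M1) succeeds. In Steps 3--5 we fix $t\in G\setminus G_1$.

\emph{Step 3: early launches.}
Suppose that $|t_0-t|\le4\Lambda s_*$, and that the pursuer tracks until $t_2=t_0-d\ge0$, where $d\ge Bs_*$. We claim that, for every $y$ in $\mathcal Y$,
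\begin{equation}\label{eq:early}
\|P(t_2)-E(\tau)\|\le\tau-t_2-\mu d/2\quad\text{if }|\tau-t|\le2d/B.
\end{equation}
Indeed, \eqref{eq:straight} implies \eqref{eq:flat} at $t_2$. It also gives
\[
\|E(\tau)-E(t_2)-vd\|\le C(\sqrt\delta+1/B)d.
\]
By Lemma \ref{lem:track}, the left side of \eqref{eq:early} is at most $(1-\mu+2\kappa+C\sqrt\delta+C/B)d$. Since $\tau-t_2\ge(1-C/B)d$ and $2\kappa\le\mu/8$, the claim holds for large $B$ and small $\delta$.

\emph{Step 4: an interval $U_t$ of useful values of $t_0$.}
Consider the cells of the length $h\in(\eps^2s_*/2,\eps^2s_*]$ that lie in $[t-2s_*,t]$. Let $T_f$ be the total length of the fast ones inside $[t-s_*,t]$. Then
\[
(\rho+\delta)s_*\le(\rho+\eps)s_*+\alpha(T_f+2h),
\]
so $T_f\ge\delta s_*/(2\alpha)+h$. Among the cells considered, let $J$ be the first that is not steady and $I$ the last that is fast. Put $t_1=\sup J$, $t'=\sup I$ and $\ell=t'-t_1$. Then
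\[
t'\ge t-s_*,\qquad \delta s_*/(2\alpha)\le\ell\le2s_*.
\]
By the choice of $I$, we have $(E(t)-E(t'))\cdot e\le(\rho+\eps)(t-t')+\alpha h$. Subtract this from \eqref{eq:record} for the interval $[t_1,t]$. The vector $z'=w([t_1,t'])$ then satisfies
\[
z'\cdot e\ge\rho-C\eps/\delta\ge\rho-\mu.
\]

\emph{Case A: $\|z'\|>\beta$.} This forces $j\ge1$. Put $U_t=[t-s_*,t]$. For $t_0\in U_t$, use (M3) with $d\in[Bs_*,2Bs_*)$. The interval $[t_1,t']$ is a quarry for the strong strike. Its length is at least $2\theta\Lambda d$, and \eqref{eq:early} gives \eqref{eq:reach}. So the strong strike succeeds with probability at least $cL^{-(j-1)}$.

\emph{Case B: $\|z'\|\le\beta$.} Choose $(y,\lambda)\in\mathcal Y$ with $\|\lambda y-z'\|\le1-\mu$, and put
\[
U_t=\Big\{t_0:\ |t_0-t_1-\lambda\ell|\le\frac{\mu\ell}{8\Lambda(\alpha+1)}\Big\}.
\]
For $t_0\in U_t$ we have $\ell/(2\Lambda)\le t_0-t_1\le2\Lambda\ell$. Hence $|t_0-t|\le4\Lambda s_*$, and $J$ satisfies \eqref{eq:alarm}, so it is an alarm.

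We check \eqref{eq:flat} at $t_1$. The cells considered before $J$ are steady. So for $t-2s_*\le\tau\le t_1$,
\[
\|W(\tau)-W(t_1)\|\le C\sqrt\eps\,s_*\le C\sqrt\delta\,\ell\le C\sqrt\delta\,(t_0-\tau).
\]
For $\tau<t-2s_*$, combine this with \eqref{eq:straight} and the inequalities $t-\tau\le2(t'-\tau)\le4\Lambda(t_0-\tau)$. Thus \eqref{eq:flat} holds, and Lemma \ref{lem:track} gives
\[
\|P(t_1)-E(t')\|\le(1-\mu+\mu/8+\mu/4)\ell.
\]
It follows that $\|P(t_1)-E(\tau)\|\le\tau-t_1-\mu\ell/2$ for $\tau\in I$. The scale $s=2\Lambda(t_0-t_1)$ satisfies $\ell\le s$ and $\theta s\le\min\{h,\mu\ell/2\}$. So a strike at the end of $J$ succeeds with probability at least $cL^{-j}$, with $I$ as its quarry.

\emph{Step 5: in Case B, a successful alarm has bounded rank.}
Call a cell $Q$ a \emph{turn} if $\|w(Q)-w(Q^+)\|>\eps^5$. It is \emph{near} $t_0$ if its distance from $t_0$ is at most $2\eps^{-3}|Q|$. Suppose that at most $N_1$ turns are near $t_0\in U_t$, and call their lengths \emph{rough}.

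There are at most $\eps^{-3}+1$ alarms of each length. Those preceding $J$ have length at least $\eps^3\delta s_*/(4\alpha\Lambda)$. So the alarms preceding $J$ whose length is rough or below $s_*$ number fewer than some $N$ that depends only on $\delta$ and $N_1$. If no other alarm precedes $J$, then $J$ has rank at most $N$.

Otherwise let $J'$ be the first other alarm. It too has rank at most $N$. Put $a=|J'|\ge s_*$, $t_2=\sup J'$ and $d=t_0-t_2$, so that $\eps^{-3/2}a\le d\le\eps^{-3}a$. Let $I'$ be the last cell of length $a$ that ends by time $t$. At most $2\eps^{-3}$ cells of this length lead from $J'$ to $I'$, and none is a turn. Their mean velocities are therefore within $2\eps^2$ of $w(J')$, and
\[
\|z(t-t_2)-w(J')\|\le2\eps^2+Ca/d<\eps.
\]
By \eqref{eq:record}, $w(J')\cdot e>\rho-4\eps$. As $J'$ is not steady, it must be fast. Hence $\|w(I')\|\ge\rho+\eps/2$. Now $I'$ is a quarry of length at least $2\theta\Lambda d$, and \eqref{eq:early} gives \eqref{eq:reach}. So a strike at the end of $J'$ succeeds with probability at least $cL^{-j}$.

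\emph{Step 6: measure of the useful values.}
For $t\in G\setminus G_1$, the interval $U_t$ lies within $4\Lambda s_*$ of $t$ and has length at least $\delta s_*/C$. Apply the Vitali covering lemma to the intervals $[t-4\Lambda s_*,t+4\Lambda s_*]$. It shows that $G_1\cup\bigcup_tU_t$ has measure at least some $c_1>0$, independent of the path and of $r$.

By Lemma \ref{lem:square}, the turns have total length at most $49\alpha^2\eps^{-10}$. So the number of turns near $t_0$ has an integral over $t_0$ that is bounded in terms of $\alpha$ and $\delta$. Choose $N_1$ so that this number exceeds $N_1$ only on a set of measure at most $c_1/2$. Then choose $N$ as in Step 5.

For each remaining useful $t_0$, one of three things holds. Mode (M1) succeeds for a choice drawn with probability at least $c$. Or (M2) succeeds with probability at least $cL^{-j}$ for a choice drawn with probability at least $c$. Or (M3) succeeds with probability at least $cL^{-(j-1)}$ for a choice drawn with probability at least $c/L$. Integrating over $t_0$ completes the proof.
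\end{proof}

\begin{theorem}[Pursuit]\label{th:pursuit}
If $k\ge0$ and $\alpha<\alpha_{k+1}$, then $\Cat(0,k)$ holds.
\end{theorem}
\begin{proof}
Suppose not. Then $\Cat(0,j)$ fails for $0\le j\le k$. Let $\rho_j$ be the infimum of the $\rho\ge0$ for which $\Cat(\rho,j)$ holds, so that $\rho_{-1}=\alpha$. If $\rho_{j-1}<F(\rho_j)$, Lemma \ref{lem:step} would either lower $\rho_j$ or give $\Cat(0,j)$. Hence $\rho_{j-1}\ge F(\rho_j)$ for $0\le j\le k$. In particular $\rho_{k-1}\ge3=\alpha_1$. Since $F$ increases on $[3,\infty)$, iteration gives $\alpha=\rho_{-1}\ge\alpha_{k+1}$, a contradiction.
\end{proof}

\subsection{The Evader's Strategy}
The evader zigzags, and the durations of its legs are spread over many scales. For $\gamma\ge1$, put $x_0=\exp\gamma$ and
\[
M(x)=\begin{cases}x,&0\le x\le x_0,\\ x_0(\gamma^{-1}\log x)^\gamma,&x\ge x_0.\end{cases}
\]
Let $\ell$ be a random variable with $\Prob(\ell>x)=M'(x)$. Then $\ell\ge x_0$, the density of $\ell$ is at most $1$, and $xM'(x)$ is nondecreasing. For $x\ge x_0$,
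\begin{equation}\label{eq:law}
\begin{gathered}
\Prob(\ell>x)=\frac{\gamma M(x)}{x\log x},\qquad \Ex\min\{\ell,x\}=M(x),\\
\Ex\min\{\ell,x\}^2=\int_0^x2yM'(y)\,dy\le\frac{2\gamma xM(x)}{\log x}.
\end{gathered}
\end{equation}
Take $v$ and $w^\pm$ as in Lemma \ref{lem:cone}(ii), with $\|w^\pm\|\le\alpha$. A \emph{$b$-zigzag about $v$} is a path $X$ made of independent legs. Each leg has velocity $w^+$ or $w^-$, chosen by a fair coin. Its duration is independent of the coin and has the law of $\ell$ conditioned on $\ell\le b$.

\begin{lemma}\label{lem:zig}
There are $\gamma$ and $C$ such that the following holds for all large $b$. A pursuer that starts at distance at least $b$ from a $b$-zigzag comes within distance $1$ of it with probability at most $C/\log b$. This is so even if each leg is revealed to the pursuer when it begins.
\end{lemma}
\begin{proof}
Call coming within distance $1$ a \emph{hit}. Put $K=\max\{1,2/(\rho-1)\}$, where $\rho=\|v\|$. The component $X\cdot e$ grows at rate $\rho$. So if the distance is $D$ at some moment, then $(P-X)\cdot e\le-D$ once a time $KD$ has passed. In Steps 1--3 the durations are not conditioned.

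\emph{Step 1: short legs are typical.}
Fix $K'\ge1$, let $x\ge x_0$, and put $q=\lceil2K'x/M(x)\rceil\le3K'x/M(x)$. Except with probability $C/\log x$, the first $q$ legs all last at most $x$, they last at least $K'x$ in total, and during them $\|X(t)-X(0)-vt\|<c_0x/2$. The first assertion follows from \eqref{eq:law} and a union bound. The others follow from the inequalities of Chebyshev and Kolmogorov applied to the durations $\min\{\ell,x\}$, because $qM(x)\ge2K'x$ and $q\,\Ex\min\{\ell,x\}^2\le Cx^2/\log x$.

\emph{Step 2: outside the cone.}
Suppose that a leg begins at time $0$ with $P-X\notin\Gamma$, at distance $D\ge\max\{x_0,2/c_0\}$. By \eqref{eq:out}, the pursuer stays at distance at least $c_0D$ from $X(0)+vt$. No hit is possible after time $KD$. By Step 1, a hit has probability at most $C/\log D$.

\emph{Step 3: inside the cone.}
Let $\xi_i$ be the value of $P-X$ after $i$ legs, and let $D_i=\|\xi_i\|$. Put $D_*=c_0^{-1}\max\{x_0,2/c_0,K\}$, and suppose $D_0\ge D_*$. Let $\nu$ be the first $i$ with $\xi_i\notin\Gamma$ or $D_i<D_*$. It is finite because $\xi_i\cdot e\to-\infty$.

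For $i<\nu$, \eqref{eq:in} shows that the distance stays at least $c_0D_i>1$ during leg $i+1$. If that leg lasts $\ell$, then $D_{i+1}\ge\max\{c_0D_i,D_i-(\alpha+1)\ell\}$. Therefore
\begin{gather*}
\log D_{i+1}\ge\tfrac12\log D_i,\\
\log D_i-\log D_{i+1}\le C_1\min\{\ell,D_i\}/D_i,
\end{gather*}
where $C_1$ does not depend on $\gamma$. Call the leg \emph{long} if $\ell\ge KD_i$. A long leg forces $\nu=i+1$.

Put $S_i=(\log D_{i\wedge\nu})^{-2}$ if none of the first $i\wedge\nu$ legs is long, and $S_i=0$ otherwise. For $i<\nu$ and $D=D_i$, the conditional mean of $S_{i+1}-S_i$ is at most
\[
\frac{16C_1M(D)}{D\log^3D}-\frac{\Prob(\ell\ge KD)}{\log^2D}
\le\Big(16C_1-\frac{\gamma}{2K}\Big)\frac{M(D)}{D\log^3D}.
\]
Fix $\gamma\ge\max\{1,32KC_1\}$. Then $S_i$ is a nonnegative supermartingale.

Suppose $\nu\ge1$. The first $\nu-1$ legs are not long, so the maximal inequality gives
\[
\Prob(1/\log D_{\nu-1}\ge u)\le(u\log D_0)^{-2}.
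\]
Integrating yields $\Ex[1/\log D_{\nu-1}]\le2/\log D_0$. Hence $\Ex[1/\log D_\nu]\le4/\log D_0$, which also holds if $\nu=0$.

There is no hit during the first $\nu$ legs. The conditional probability of a later hit is at most $C/\log D_\nu$. This follows from Step 2 if $\xi_\nu\notin\Gamma$, and it is trivial if $c_0D_*\le D_\nu<D_*$. So a hit has probability at most $C/\log D_0$.

\emph{Step 4: conditioned durations.}
Wait for the first leg that begins at distance at most $(\alpha+2)b$. Up to then the distance is at least $b$. A hit can only occur in the following time $K(\alpha+2)b$. Couple the subsequent legs with unconditioned ones by resampling every duration that exceeds $b$. By Step 1, the two paths agree throughout that time, except with probability $C/\log b$. Step 3 finishes the proof.
\end{proof}

We now nest $k$ zigzags, so that the pursuer must win $k$ times in succession.

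\begin{theorem}[Evasion]\label{th:evasion}
Let $k\ge1$, $\alpha>\alpha_k$ and $T,d_0>0$. Let $X^0$ be a straight path of speed $\sqrt3$. For all small $r$, there is a random $\alpha$-Lipschitz path $X$ with $X(0)=X^0(0)$ and
\[
\Ex\|X(T)-X^0(T)\|\le CL^{-k}
\]
that has the following property. Any pursuer starting at distance at least $d_0$ comes within distance $r$ of $X$ during $[0,T]$ with probability at most $CL^{-k}$. The constant $C$ depends only on $\alpha$, $k$, $d_0$ and an upper bound on $T$.
\end{theorem}
\begin{proof}
Since $F(\sqrt3)=\alpha_1$, we can choose speeds $\rho_0=\sqrt3$ and $\rho_j>F(\rho_{j-1})$ with $\rho_k\le\alpha$. For $1\le j\le k$, define
\[
r_0=r^{1/15^k},\quad b_j=r_{j-1}^3,\quad a_j=r_{j-1}^6,\quad r_j=r_{j-1}^{15}.
\]
Then $r_k=r$ and $\log(b_j/a_j)\ge cL$.

Work in a fixed plane through $X^0$, and regard $X^0$ as one infinite leg. On each leg of $X^{j-1}$, let $X^j$ run a $(b_j/a_j)$-zigzag of speed $\rho_j$ about the velocity of that leg, scaled by $a_j$ in time and space. Cut the last leg of this zigzag when the leg of $X^{j-1}$ ends. All the paths are continuous and start at $X^0(0)$. The legs of each level take their durations and signs, in chronological order, from an independent sequence. Put $X=X^k$.

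It suffices to treat a deterministic pursuer strategy. For $j\ge1$, let $\tau_j$ be the first time at which $\|P-X^j\|\le r_j$. Put $\Omega_j=[\tau_j,\tau_j+Kr_j]$, with $K=2/(\sqrt3-1)$. Also put $\tau_0=0$ and $\Omega_0=[0,T]$. We first discard two unlikely events.

\emph{Large deviations.} Given all durations and the signs of the levels below $j$, the values of $X^j-X^{j-1}$ at the ends of legs form a martingale. Its total variance up to time $T$ is at most $Cb_j$. So, except with probability $\sum_jCb_j/r_{j-1}^2\le Cr_0$,
\begin{equation}\label{eq:close}
\sup_{[0,T]}\|X^j-X^{j-1}\|\le r_{j-1}/2\qquad(1\le j\le k).
\end{equation}
As $r_0\le CL^{-k}$, this proves the bound on $X(T)$.

\emph{Corners.} Fix $j\ge1$. Every right endpoint of a leg of level $j$ is the uncut end of a leg of some level $i\le j$. At most $C/a_j$ such legs begin before time $T+1$. Fix a level $i\le j$, an index in its sequence, and all variables except the duration $a_i\ell$ with that index. Let $\tau'$ be the value of $\tau_j$ when $\ell$ is replaced by $\infty$.

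If the uncut end of this leg lies in $\Omega_j$, then $\tau_j=\tau'$, because the strategy is nonanticipative. So $\ell$ lies in a fixed interval of length $Kr_j/a_i$. Its conditioned density is at most $2$, so this has probability at most $2Kr_j/a_j$. Thus, except with probability $\sum_jCr_j/a_j^2\le Cr_0$, no $\Omega_j$ with $j\ge1$ and $\tau_j\le T$ contains an endpoint of a leg of level $j$.

Outside these two events, suppose that the pursuer is within $r$ of $X$ at a time $t_c\le T$. By \eqref{eq:close}, being within $r_j$ of $X^j$ implies being within $r_{j-1}$ of $X^{j-1}$. Hence $\tau_0\le\tau_1\le\dots\le\tau_k\le t_c$.

By induction, $t_c\in\Omega_j$ for every $j$. Indeed, if $t_c\in\Omega_{j-1}$, then $X^{j-1}$ is straight on $[\tau_j,t_c]$. There $X^j$ advances in its direction at speed at least $\sqrt3$, so $(\sqrt3-1)(t_c-\tau_j)\le2r_j$.

Consequently the following event $A_j$ occurs for each $j=1,\dots,k$:
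\begin{itemize}
\item $\Omega_{j-1}$ lies within one leg of $X^{j-1}$;
\item $\|P-X^j\|\ge r_{j-1}/2$ at time $\tau_{j-1}$;
\item $\tau_j\in\Omega_{j-1}\cap[0,T]$.
\end{itemize}
Condition on the variables of all levels other than $j$, and on the legs of level $j$ that begin by time $\tau_{j-1}$. This determines $A_1,\dots,A_{j-1}$ and the first two conditions of $A_j$. If those two conditions hold, the distance from $X^j$ stays at least $r_{j-1}/2-(\alpha+1)b_j\ge b_j$ until the current leg ends. From then until the end of $\Omega_{j-1}$, the path $X^j$ agrees with a fresh scaled zigzag. Since $r_j\le a_j$, Lemma \ref{lem:zig} bounds the conditional probability of $A_j$ by $C/L$. The total probability is at most $(C/L)^k+Cr_0\le CL^{-k}$.
\end{proof}

\subsection{The Value}
\begin{theorem}\label{th:1v1}
Let Assumption \ref{as} hold with $m=n=1$. If $\alpha<\alpha_{k+1}$, then $\V^{\rm b}\ge cL^{-k}$. If $\alpha>\alpha_k$, then $\V^{\rm b}\le CL^{-k}$. For $r=0$, we have $\V^{\rm b}>0$ if $\alpha<3$ and $\V^{\rm b}=0$ if $\alpha>3$.
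\end{theorem}
\begin{proof}
Let $A$ be the radius given by Theorem \ref{th:pursuit}, and put $K=2+A/\alpha$. Choose $\varrho\in(0,1]$ with $1+K\varrho<(R_1-2\varrho)/\alpha$. The pursuer goes to a uniform point of $\Ba(0,K\varrho)$, arriving before the evader can enter $\Ba(0,2\varrho)$. If the evader ever enters, then with probability at least $c$ the pursuer is within $A\varrho/\alpha$ of the entry point, and is conditionally uniform in that ball. It then runs the sortie scaled by $\varrho/\alpha$. Success gives $\J\ge\varrho$. This proves the lower bounds, including the one for $r=0$.

The upper bound is trivial if $k=0$ or if $r$ is bounded away from zero. Otherwise use Theorem \ref{th:evasion}, with $X^0$ reaching the origin at time $T$. We have $\J\le R_2$ always, and $\J\le\|X(T)\|$ if there is no capture by time $T$. So $\Ex\J\le CL^{-k}$. Finally, $\V^{\rm b}$ is nondecreasing in $r$, which gives the last assertion.
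\end{proof}

\section{Multiplayer Differential Game}\label{sec:multi}
We return to evaders with perfect information. They can react to any single pursuer. A large team, however, can carry out all the outcomes of a sortie at once, in the right proportions. Fractions of a capture then have to be turned into whole captures.

\begin{lemma}\label{lem:epoch}
Let $\alpha<\alpha_{k+1}$, $0<\varrho\le1$ and $T=\varrho/\alpha$. There are $K=K(\alpha,k)$ and $C=C(\alpha,k,\varrho)$ with the following property. A team of at most $C(mL^k+r^{-4})$ pursuers, starting from fixed stations, has a deterministic strategy that captures by time $T$ any $m$ or fewer evaders starting in $\Ba(0,3\varrho)$. The team stays in $\Ba(0,K\varrho)$.
\end{lemma}
\begin{proof}
We may assume that $r$ is small. Fix $\eta\in(0,1)$ with $(\alpha+\eta)/(1-\eta)<\alpha_{k+1}$. By Theorem \ref{th:pursuit} and scaling, there is a random \emph{virtual pursuer} $Z$ of speed at most $1-\eta$ on $[0,T]$. It starts uniformly in a ball of radius $AT$ about the evader, and it comes within $r/4$ of any $(\alpha+\eta)$-Lipschitz path with probability at least $p=cL^{-k}$.

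Choose a time step $\Delta$ dividing $T$, with $r/8\le(\alpha+2)\Delta\le r/4$. Let $[x]$ be a nearest point to $x$ in the cubic grid of spacing $g=\eta\Delta/2$, so that $\|[x]-x\|\le g$.

A \emph{history} is a sequence $H=(x_0,\dots,x_u)$ of grid points, with $x_0\in\Ba(0,3\varrho+g)$ and steps of length at most $(\alpha+\eta)\Delta$. We view it as a polygonal path and run $Z$ against it. Say that $Z$ \emph{hits at step $u$} if $u\ge1$ is the first index with $\|Z((u-1)\Delta)-x_u\|\le r/2$. Define the \emph{credit}
\[
\chi(H)=1-p^{-1}\,\Prob(Z\text{ has hit by the last step of }H).
\]
Then $\chi=1$ at step $0$. Coming within $r/4$ implies a hit, so $\chi\le0$ at step $T/\Delta$. All virtual pursuers stay in a ball $\Ba(0,K\varrho)$, which contains $O(r^{-3})$ grid points.

After step $u$, each live evader $E_i$ carries a finite measure $\sigma_i$ on the histories that end at $[E_i(u\Delta)]$. Initially $\sigma_i$ is a unit point mass. The total mass of $\sigma=\sum_i\sigma_i$ will never increase. Put
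\[
f_u(x)=\frac1p\int\Prob\big([Z(u\Delta)]=x,\ \text{no hit by step }u\big)\,d\sigma.
\]
We maintain two invariants:
\begin{itemize}
\item[(a)] every live evader has $\int\chi\,d\sigma_i\ge1$;
\item[(b)] at time $(u+1)\Delta$, at least $f_u(x)$ pursuers are at $x$, apart from a stationary reserve.
\end{itemize}
Since $Z(0)$ is uniform in a ball, $f_0(x)\le Cmr^3/p$. So $C(m/p+r^{-3})$ pursuers at fixed stations establish (b) for $u=0$.

At time $u\Delta$, with $u\ge1$, extend each history by the rounded position of its carrier. The mass $f_{u-1}(x)$ splits into two kinds of parts. The parts $d(x,y)$ hit at step $u$, on histories that now end at $y$. The parts $f(x,x')$ do not hit and have $[Z(u\Delta)]=x'$. The sum $D(y)=\sum_xd(x,y)$ is exactly the loss of total credit at $y$.

Let $\lceil d(x,y)\rceil$ pursuers at $x$ capture evaders whose rounded position is $y$, as long as any remain. The distance is at most $r/2+2g\le r$. Suppose that $n_y$ evaders were rounded to $y$. If some survive, their number is at most $n_y-D(y)$, which is at most the remaining total credit at $y$. Pool the $n_y$ measures and divide the sum equally among the survivors. This restores (a). If none survives, discard the measures, which only decreases $f_u$.

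Next send $\lceil f(x,x')\rceil$ pursuers from $x$ to $x'$. The distance is at most $(1-\eta)\Delta+2g=\Delta$, so (b) is restored.

For each $x$, only $O(1)$ points $y$ and $x'$ are involved, because $g\ge cr$. Rounding up therefore draws $O(1)$ pursuers per step from the reserve at $x$. A reserve of $O(1/r)$ pursuers at each grid point suffices, which is $O(r^{-4})$ in total. At the last step $\chi\le0$, so by (a) no evader is alive.
\end{proof}

The evaders' answer is to fly together, so that no pursuer has more than one attempt.

\begin{lemma}\label{lem:swarm}
Let Assumption \ref{as} hold and let $\alpha>\alpha_k$. Then $\V\le CnL^{-k}$ for all $m$ and $n$.
\end{lemma}
\begin{proof}
If the evaders run straight to the origin, at most $n$ are captured, and $\J\le nR_2$. This settles the cases in which $k=0$ or $r$ is bounded away from zero.

Otherwise the evaders first gather. Each moves outward with radial speed $1$ and uses the tangential speed $\sqrt{\alpha^2-1}$ to reach a common ray. This takes bounded time, since $\int_0^\infty(R_2+t)^{-1}dt=\infty$. Each then runs outward at speed $\alpha$ until it joins the point of that ray at radius $R_2+t$. All have joined it by a time that depends only on $\alpha$ and $R_2$. Throughout, they stay at distance at least $R_1-1>r$ from every pursuer.

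Now all evaders follow the same random path $X$ of Theorem \ref{th:evasion}, with $X^0$ reaching the origin after time $T$. After that they run straight to the origin. Each pursuer moves as a nonanticipative function of $X$. So the expected number of captures along $X$ is at most $CnL^{-k}$, and each contributes at most $R_2$ to $\J$. There are at most $n$ later captures, each contributing at most $\|X(T)\|$. The other evaders contribute zero. Hence $\Ex\J\le CnL^{-k}$, and for every pursuer strategy some realization does at least as well for the evaders.
\end{proof}

\subsection{Game of Kind}
\begin{theorem}\label{th:kind}
Let Assumption \ref{as} hold.

(i) If $\alpha<\alpha_{k+1}$, there is $\varrho=\varrho(\alpha,k,R_1)>0$ such that any team of $n\ge C(mL^k+r^{-4})$ pursuers can keep every evader at distance at least $\varrho$ from the target for all time.

(ii) If $\alpha>\alpha_k$, keeping every evader at distance at least $\varrho'>0$ requires $n\ge c\varrho'mL^k$.
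\end{theorem}
\begin{proof}
(i) Take $K$ from Lemma \ref{lem:epoch}, and choose $\varrho\le1$ with $1+K\varrho<(R_1-3\varrho)/\alpha$. The pursuers can reach any stations in $\Ba(0,K\varrho)$ before an evader enters $\Ba(0,3\varrho)$. From then on, divide time into epochs of length $T=\varrho/\alpha$.

Form $q=\lceil2K\alpha\rceil+1$ teams, each consisting of the pursuers required by Lemma \ref{lem:epoch} and $m$ spares. The teams act in rotation. In each epoch, the active team captures all evaders that are in $\Ba(0,3\varrho)$ when the epoch starts. It then has time $(q-1)T\ge2K\varrho$ to refill its stations. The spares suffice, because at most $m$ pursuers are ever lost.

An evader that is alive at the start of an epoch, other than the first, was outside $\Ba(0,3\varrho)$ one epoch earlier. So at the start of every epoch all live evaders are outside $\Ba(0,2\varrho)$, and during the epoch they stay outside $\Ba(0,\varrho)$.

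(ii) Such a strategy gives $\V\ge\varrho'm$. Apply Lemma \ref{lem:swarm}.
\end{proof}

\subsection{Game of Degree}
\begin{theorem}\label{th:degree}
Let Assumption \ref{as} hold and let $\alpha_k<\alpha<\alpha_{k+1}$. If $n\ge Cr^{-4}$, then
\[
c\min\Big\{m,\frac{n}{\log^k(1/r)}\Big\}\le\V\le C\min\Big\{m,\frac{n}{\log^k(1/r)}\Big\}.
\]
The upper bound holds for every $n$.
\end{theorem}
\begin{proof}
The upper bound follows from Lemma \ref{lem:swarm} and $\J\le mR_2$. For the lower bound, let $C_2$ be the constant in Theorem \ref{th:kind}(i), and put
\[
m'=\min\{m,\lfloor n/(2C_2L^k)\rfloor\}.
\]
If $n\ge Cr^{-4}$ with $C$ large, then $m'\ge1$ and $n\ge C_2(m'L^k+r^{-4})$. The pursuers apply Theorem \ref{th:kind}(i) to $m'$ of the evaders and ignore the others. This gives $\V\ge\varrho m'$.
\end{proof}

\begin{remark}
Some lower bound on $n$ is needed when $\alpha<3$. A faster evader can pass a fixed number of pursuers at a positive distance while staying close to a prescribed ray \cite{chernousko}. So for fixed $m$ and $n$ the Value tends to zero with $r$. We do not claim that the exponent $4$ is optimal.
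\end{remark}

\begin{remark}
At a threshold $\alpha=\alpha_k$ with $k\ge1$, the proofs give the lower bounds on the Values with exponent $k$ and the upper bounds with exponent $k-1$. The exact order at these speeds is not determined here.
\end{remark}

\section{Numerical Illustrations}\label{sec:num}
The following figures are evaluations of the formulas above. They are not simulations, and the constants $c,C$ in the theorems have not been estimated.

\begin{example}
Table \ref{tab} lists the first regimes. Since $\alpha_{k+1}^2-\alpha_k^2\to4$, the exponent $k$ is asymptotic to $\alpha^2/4$ for very fast evaders.
\end{example}

\begin{table}[h]
\centering
\caption{Order of the number of pursuers per evader for $m\ge r^{-4}$. Endpoints other than $1$ and $3$ are rounded.}
\label{tab}
\begin{tabular}{|c|c|}
\hline
Speed ratio & Pursuers per evader\\ \hline
$1<\alpha<3$ & $1$\\
$3<\alpha<3.674$ & $\log(1/r)$\\
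$3.674<\alpha<4.221$ & $\log^2(1/r)$\\
$4.221<\alpha<4.697$ & $\log^3(1/r)$\\
$4.697<\alpha<5.123$ & $\log^4(1/r)$\\ \hline
\end{tabular}
\end{table}

\begin{example}
The first threshold is attained by $v=(\sqrt3,0,0)$ and $w^\pm=(\sqrt3,\pm\sqrt6,0)$, for which $\|w^\pm\|=3$. The interception cones have half-angles of about $35.264^\circ$ and $19.471^\circ$. These add up to the angle between $v$ and $w^\pm$, so the cones touch. With any further lateral speed, no position covers both the mean course and a leg of the zigzag.
\end{example}

\begin{example}
For $\alpha=4$, the evaders may use the speeds $\sqrt3$, $3.1$ and $4$ in Theorem \ref{th:evasion}, since $F(3.1)\approx3.752<4$. They fly a zigzag whose legs are themselves much finer zigzags. This forces order $\log^2(1/r)$ pursuers per evader. By Theorem \ref{th:kind}, no maneuver of a large swarm forces more.
\end{example}

\section{Conclusion and Future Work}\label{sec:con}
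In a large MRADG with a point target, a slower pursuer is worth order $\log^{-k}(1/r)$ captures, where $k$ counts the thresholds \eqref{eq:thr} below a noncritical speed ratio. When the evaders are less than three times as fast, this worth does not vanish with the capture radius. Three questions remain. One is the order of the Value at the thresholds themselves. Another is the smallest team size for which the logarithmic law holds. The third concerns teams with several speeds, where the evaders must choose one zigzag against pursuers with different interception cones.

\end{document}
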